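# Uniform Matrix Completion with a Nonconvex Nonsmooth Regularizer: Sample Size versus Nonconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact completion of an $n\times n$ matrix from noiseless entries by global minimization of $\sum_i\alpha\sigma_i/(1+\alpha\sigma_i)$. The guarantees of Cui and Fan for this model do not apply once an entry is missing. We prove a uniform guarantee for entrywise sampling. With high probability, a single Bernoulli sampling set recovers every $\kappa$-visible matrix $X_0$ of rank $r$ and coherence $\mu$, provided that the expected number of entries is at least
$$C_\kappa\,\mu rn\log n\,\Big(1+\frac{r}{1+\alpha\sigma_r(X_0)}\Big).$$
Visibility is a small-ball condition on the singular subspaces along each sampled row and column, and $X_0$ may depend on the sampling set. For $\alpha\ge r/\sigma_r(X_0)$ the bound is linear in $r$. Conversely, take $\kappa=1/32$, $\mu\le4$, and between $Crn\log n$ and $n^2/2$ expected entries. Then uniform recovery requires order $nr^2/(1+\alpha\sigma_r)$ entries for this model, and order $nr^2$ for the nuclear norm and each fixed Schatten quasi-norm.

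*Keywords:* Low rank matrix completion, nonconvex nonsmooth regularization, uniform recovery, null space property.

## 1. Introduction

In matrix completion (MC), a matrix $X_0\in\mathbb R^{n\times n}$ of rank $r$ is observed on a set $\Omega\subset[n]^2$. Let $\mathcal A$ be the restriction to $\Omega$ and let $\mathbf b=\mathcal AX_0$. The standard convex model is
$$\min_X\{\|X\|_*:\mathcal AX=\mathbf b\}.\tag{1.1}$$
Cui and Fan [11] studied the nonconvex model
$$\min_X\{\Phi_\alpha(X):\mathcal AX=\mathbf b\},\qquad \Phi_\alpha(X)=\sum_i\varphi(\alpha\sigma_i(X)),\quad\varphi(t)=\frac t{1+t},\tag{1.2}$$
where $\alpha>0$. Up to a constant factor, $\Phi_\alpha$ is the transformed Schatten-1 penalty [25].

Theorems 3.3 and 3.4 of [11] state that (1.2) recovers all matrices of rank at most $r$ under either of two conditions on a linear operator $\mathcal A$. One is the null space property (NSP) $2\sum_{i\le r}\sigma_i(H)\le\sum_{i>r}\sigma_i(H)$. The other is the restricted isometry property (RIP) with $\delta_{2r}\le0.1273$. Combining [6, 14, 15] relaxes the latter to $\delta_{2r}<1/\sqrt2$. Two difficulties remain.

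First, neither condition can hold in MC, since an unobserved position $(i,j)$ puts the rank-one matrix $e_ie_j^T$ in the null space. Second, the conditions do not involve $\alpha$, so they show no advantage of (1.2) over (1.1).

For a matrix fixed before the sample is drawn, (1.1) is well understood. After [7, 8, 9, 13], the optimal order $\mu rn\log n$ was reached by Hariri [16] and by Yan et al. [24]. Riemannian methods attain it up to logarithms [5]. For the penalty in (1.2), Zhao, Wang and Lou [26] proved error bounds under an entrywise constraint, but these do not give exact recovery.

The theorems of [11] are *uniform*: one operator serves a whole class of matrices. The closest result of this kind for MC is due to Bhojanapalli and Jain [2]; see also [3]. It uses (1.1), expander sampling and a strong incoherence assumption, and requires order $\mu^2r^2n$ entries. To our knowledge, all earlier uniform guarantees for exact MC by spectral penalties are at least quadratic in $r$.

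This paper makes three contributions.

(1) We give a null space property that random entrywise sampling satisfies (Theorem 2.1), and derive from it a deterministic recovery condition for (1.2) (Theorem 3.1).

(2) We obtain the uniform sample bound stated in the abstract for $\kappa$-visible matrices (Theorem 3.2). For $\alpha\ge r/\sigma_r(X_0)$ it is $O_\kappa(\mu rn\log n)$.

(3) For Bernoulli sampling in the range stated in the abstract, we show that the dependence on $r$ and $\alpha$ is correct up to a factor $\log n$. On the same class, (1.1) needs order $nr^2$ entries (Theorem 4.1).

Sect. 2 develops the tools, Sect. 3 proves the recovery guarantees, Sect. 4 gives the lower bounds, and Sect. 5 concludes. The longer auxiliary proofs are in the Appendix.

**Notation and Preliminaries.** Throughout, $n\ge2$, and $C,c$, with or without subscripts, are positive absolute constants. *Bernoulli sampling* includes each position in $\Omega$ independently with probability $p=d/n$. We write $\Omega_i=\{j:(i,j)\in\Omega\}$ and $\Omega^j=\{i:(i,j)\in\Omega\}$. The space $\mathrm{NULL}(\mathcal A)$ consists of the matrices vanishing on $\Omega$.

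The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Singular values with index above $n$ are zero, and
$$\tau_k(H)=\sum_{i>k}\sigma_i(H)=\min_{\operatorname{rank}L\le k}\|H-L\|_*.$$
Let $\|M\|_{\rm rc}$ be the largest Euclidean norm of a row or column of $M$, as in [9]. Its dual norm is
$$N(H)=\max\{\langle M,H\rangle:\|M\|_{\rm rc}\le1\}.$$
Thus $\|H\|_F^2\le\|H\|_{\rm rc}N(H)$. Also, $N(H)$ is at most the sum of the row norms of $H$, and at most the sum of its column norms. We use the classical inequalities of Weyl, Mirsky, Ky Fan, Hadamard and Fischer freely; see [1].

**Definition 1.1** (*coherence*). Let $X_0=U\Sigma V^T$ be a compact SVD of rank $r\ge1$, and let $u_i,v_j\in\mathbb R^r$ be the rows of $U,V$. The coherence of $X_0$ is
$$\mu=\frac nr\max_{i,j}\{\|u_i\|^2,\|v_j\|^2\}\ge1.$$

**Definition 1.2** (*visibility*). Let $0<\kappa\le1$. Given $\Omega$ and $d$, the matrix $X_0$ is *$\kappa$-visible* if
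$$\#\{j\in\Omega_i:|\xi_j|\ge\kappa/\sqrt n\}\ge\kappa d$$
for every $i$ and every unit vector $\xi$ in its row space, and the same holds for every $\Omega^j$ and every unit vector in its column space.

This is a small-ball condition in the sense of [21], imposed on one row or column at a time.

## 2. Sampling Sets and Diagonal Scaling

### 2.1. A Null Space Property for Entrywise Sampling

**Definition 2.1.** Let $G$ be the indicator matrix of $\Omega$, and let $d,\Lambda>0$. We say that $\Omega$ satisfies $\mathrm{NSP}(d,\Lambda)$ if
$$N(H)\le\Lambda\|H\|_*\quad\text{for all }H\in\mathrm{NULL}(\mathcal A),\tag{2.1}$$
$$\Big\|G-\frac dn\mathbf 1\mathbf 1^T\Big\|\le\frac{\Lambda d}{\sqrt n}.\tag{2.2}$$

**Theorem 2.1.** *Under Bernoulli sampling with $d\ge\log n$, the set $\Omega$ satisfies $\mathrm{NSP}(d,\Lambda)$ with $\Lambda=2^9\sqrt{n\log n/d}$, with probability at least $1-n^{-10}$.*

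The proof is in Appendix (A).

**Remark 1.** The proof is a sample compression argument [20] at several levels of accuracy, as in [17]. The device of charging all levels to one convex potential appears in the work of Burstein, Iosevich and Krause [4] on Fourier matrices. Our potential is a weighted log-determinant. The semidefinite lifting and the entrywise strong convexity of the log-determinant come from online learning [10, 18, 22].

For the rest of this section, $\Omega$ satisfies $\mathrm{NSP}(d,\Lambda)$.

**Proposition 2.1.** *The following statements and their transposes hold.*

*(i) If $|J|\le\kappa n/8$, then at most $\zeta|J|$ rows satisfy $|\Omega_i\cap J|\ge\kappa d/3$, where $\zeta=25\Lambda^2/(\kappa^2n)$.*

*(ii) For every matrix $E$ and every $I\subset[n]$,*
$$\sum_{i\in I}\sum_{j\in\Omega_i}|E_{ij}|\le\frac d{\sqrt n}\big(\sqrt{|I|}+\Lambda\big)\|E\|_*.$$

PROOF. Each row in (i) gives a coordinate of $(G-\frac dn\mathbf 1\mathbf 1^T)\mathbf 1_J$ that is at least $\kappa d/3-\kappa d/8\ge\kappa d/5$. By (2.2), this vector has squared norm at most $\Lambda^2d^2|J|/n$. This proves (i).

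For (ii), the SVD reduces the claim to $E=xy^T$ with unit vectors $x,y$. The sum is then $|x_I|^TG|y|\le\frac dn\sqrt{|I|n}+\Lambda d/\sqrt n$. ∎

### 2.2. Diagonal Scaling

A competitor in (1.2) can have arbitrarily large rows and columns at bounded cost. We shrink them, which preserves the null space and does not increase any singular value. This is a continuous variant of discarding a few rows and columns, as done in [19].

A *scaling of size $m$* is a pair $(D_1,D_2)$ of diagonal matrices with diagonal entries in $(0,1]$, each having at most $m$ diagonal entries different from $1$.

**Proposition 2.2.** *For $H\in\mathrm{NULL}(\mathcal A)$ and $\rho>0$, there is a scaling of some size $m$ such that $H'=D_1HD_2$ satisfies*
$$\|H'\|_{\rm rc}\le\rho,\qquad m\rho^2\le\|H'\|_F^2\le\rho N(H'),\tag{2.3}$$
*and, for every $k\ge1$,*
$$\|H'\|_*\le2\tau_k(H)+k\rho\Lambda,\qquad m\le\frac{2\Lambda\tau_k(H)}\rho+k\Lambda^2.\tag{2.4}$$

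The proof is in Appendix (B).

In the next two propositions, $X_0=U\Sigma V^T$ is $\kappa$-visible, with rank $r$ and coherence $\mu$. Put
$$\theta=\sqrt{\mu r/n},\qquad\varepsilon=\theta\Lambda,\qquad s=\tfrac12\kappa^{3/2},\qquad K=2^{12}\kappa^{-7/2},$$
and assume
$$\varepsilon^2\le2^{-32}\kappa^{13}.\tag{2.5}$$
Since $\mu\ge1$, we have $r\Lambda^2\le\varepsilon^2n$. For a given scaling, write $X'=D_1X_0D_2=U'\Sigma'V'^T$ for a compact SVD.

**Proposition 2.3.** *(i) Let $D$ be diagonal with entries in $[0,1]$ and at most $\kappa n/4$ diagonal entries different from $1$. Then $\sigma_r(DU),\sigma_r(DV)\ge s$.*

*(ii) Put $\gamma=1+\sigma_r(X_0)$. For a scaling of size $m\le\kappa n/4$ and every matrix $H$,*
$$1+\sigma_r(X')\ge s^2\gamma,\qquad \Phi_1(X')\ge\Phi_1(X_0)-\frac{m\theta^2}{s^4\gamma},\qquad\|U'^THV'\|_*\le\frac\theta sN(H).\tag{2.6}$$

The proof is in Appendix (C). The last proposition controls a null matrix by its component normal to the rank-$r$ matrices at $X'$.

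**Proposition 2.4.** *Consider a scaling of size $m\le\kappa n/8$. Let $H'\in\mathrm{NULL}(\mathcal A)$ satisfy $\|H'\|_{\rm rc}\le\rho$ and $m\rho\le N(H')$. Then*
$$N(H')\le K\sqrt r\,\Lambda\,\|H'_\perp\|_*,\qquad H'_\perp=(\mathrm{Id}-U'U'^T)H'(\mathrm{Id}-V'V'^T).\tag{2.7}$$

The proof is in Appendix (D).

## 3. Recovery Guarantees

### 3.1. Deterministic Case

**Theorem 3.1** (NSP condition for uniform matrix completion). *Let $\Omega$ satisfy $\mathrm{NSP}(d,\Lambda)$, and let $X_0$ be $\kappa$-visible, with rank $r$ and coherence $\mu$. If*
$$\frac{\mu r\Lambda^2}n\Big(1+\frac r{1+\alpha\sigma_r(X_0)}\Big)\le2^{-32}\kappa^{13},\tag{3.1}$$
*then $X_0$ is the unique global minimizer of (1.2).*

PROOF. Replacing $X_0$ by $\alpha X_0$, we may take $\alpha=1$. Write $\Phi=\Phi_1$ and $\gamma=1+\sigma_r(X_0)$. Condition (3.1) gives (2.5), as well as
$$K^2r\varepsilon^2\le s^4\gamma/16.\tag{3.2}$$

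Suppose that $Y=X_0+H$ is feasible, $H\ne0$, and $\Phi(Y)\le\Phi(X_0)$. Put $T=\sum_{i>r}\varphi(\sigma_i(Y))$. Since $\Phi(Y)<r$, we have $\sigma_{2r}(Y)<1$. Weyl's inequality, together with $t\le2\varphi(t)$ on $[0,1]$, yields
$$\tau_{3r}(H)\le\tau_{2r}(Y)\le2T.\tag{3.3}$$

*Step 1: $T\le1$.* Suppose that $T>1$. Apply Proposition 2.2 with $k=3r$ and $\rho=T/(r\Lambda)$. Then
$$\|H'\|_*\le7T,\qquad m\le7r\Lambda^2\le\kappa n/4.$$
The $r\times r$ matrix $U'^TD_1YD_2V'=\Sigma'+U'^TH'V'$ has singular values no larger than the corresponding ones of $Y$. Since $\varphi$ is increasing and $1$-Lipschitz, Mirsky's inequality, (2.6) and (2.1) give
$$\begin{aligned}
\Phi(Y)&\ge T+\Phi(X')-\|U'^TH'V'\|_*\\
&\ge\Phi(X_0)+T-\frac{7r\varepsilon^2}{s^4\gamma}-\frac{7\varepsilon}sT\\
&\ge\Phi(X_0)+\frac{T-1}2.
\end{aligned}$$
The last line uses (2.5) and (3.2). This contradicts $\Phi(Y)\le\Phi(X_0)$.

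*Step 2: a second scaling.* Apply Proposition 2.2 to $H$ again, now with $k=3r$ and $\rho=(4K\sqrt r\Lambda)^{-1}$. From here on, primes refer to this scaling. By (3.3) and Step 1,
$$m\le16K\sqrt r\Lambda^2+3r\Lambda^2\le19K\varepsilon^2n\le\kappa n/8.$$
Thus Proposition 2.4 applies, and
$$\|H'_\perp\|_*\ge4\rho N(H').\tag{3.4}$$

*Step 3: comparison of the penalties.* The function $g(t)=\varphi(t)+t^2$ is convex and increasing on $[0,\infty)$, and $g(t)\ge t$. Put $Y'=X'+H'$ and $A'=U'^TH'V'$.

Complete $U'$ and $V'$ to orthonormal bases by singular vectors of $H'_\perp$. In these bases, the diagonal of $Y'$ consists of the numbers $\sigma_k(X')+A'_{kk}$, $k\le r$, followed by the singular values of $H'_\perp$. The absolute values of diagonal entries are weakly majorized by the singular values. Hence convexity gives
$$\Phi(Y')+\|Y'\|_F^2\ge\Phi(X')+\|X'\|_F^2+\sum_{k\le r}g'(\sigma_k(X'))A'_{kk}+\|H'_\perp\|_*.$$
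Since $\|Y'\|_F^2=\|X'\|_F^2+2\sum_k\sigma_k(X')A'_{kk}+\|H'\|_F^2$, it follows that
$$\Phi(Y')\ge\Phi(X')+\|H'_\perp\|_*-\varphi'(\sigma_r(X'))\|A'\|_*-\|H'\|_F^2.\tag{3.5}$$

Condition (3.2) says that $\theta\le\rho s^2\sqrt\gamma$. Using (2.3), (2.6) and $\varphi'(t)\le(1+t)^{-1/2}$, we obtain the three bounds
$$\Phi(X_0)-\Phi(X')\le m\rho^2\le\rho N(H'),$$
$$\varphi'(\sigma_r(X'))\|A'\|_*\le\frac{\theta N(H')}{s^2\sqrt\gamma}\le\rho N(H'),\qquad\|H'\|_F^2\le\rho N(H').$$
Together with (3.4) and (3.5), they give
$$\Phi(Y)\ge\Phi(Y')\ge\Phi(X_0)+\rho N(H').$$
The scaling is invertible, so $N(H')>0$. This is a contradiction. ∎

### 3.2. Random Case

**Theorem 3.2** (Sample size for uniform matrix completion). *Under Bernoulli sampling, the following holds with probability at least $1-n^{-10}$, simultaneously for all $r,\mu,\kappa$ and $\alpha$. Every $\kappa$-visible matrix $X_0$ of rank $r$ and coherence $\mu$ such that*
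$$d\ge2^{50}\kappa^{-13}\,\mu r\log n\,\Big(1+\frac r{1+\alpha\sigma_r(X_0)}\Big)\tag{3.6}$$
*is the unique global minimizer of (1.2).*

PROOF. If $d<\log n$, there is nothing to prove. Otherwise, work on the event of Theorem 2.1, which involves $\Omega$ alone. Since $\Lambda^2=2^{18}n\log n/d$, condition (3.6) is exactly (3.1). ∎

The following remarks explain the visibility hypothesis.

**Remark 2.** Incoherence alone admits no uniform theorem. If $|\Omega_1|\le n/2$, let $\xi$ be the indicator of $[n]\setminus\Omega_1$. Then $\mathbf 1\xi^T$ has coherence at most $2$. Negating its first row changes neither the observations nor the singular values.

**Remark 3.** Suppose that $X_0$ is fixed, and that every unit vector in its row or column space has at least $2\kappa n$ coordinates of modulus at least $\kappa/\sqrt n$. By Sauer's lemma, each of the two spaces produces at most $(n+1)^{2r+2}$ such coordinate sets. By Chernoff's bound, $X_0$ is $\kappa$-visible except with probability at most
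$$2n(n+1)^{2r+2}e^{-\kappa d/4}.$$
This is small once $d\ge C\kappa^{-1}r\log n$.

**Remark 4.** The strong incoherence assumption of [2] asks that, for each unit vector in either singular subspace, any $d$ coordinates have squared norm in $[\frac{5d}{6n},\frac{7d}{6n}]$. Let $d\le n/2$. Then the $d$ smallest squared coordinates are each at most $\frac7{6n}$. If $h$ of them are below $\frac1{16n}$, then
$$\tfrac56d\le\tfrac1{16}h+\tfrac76(d-h),$$
so $h<d/3$. That assumption therefore implies $\frac14$-visibility whenever every row and column has at least $2d/3$ samples.

## 4. Lower Bounds

Visibility forces at least $r$ samples in each row, hence at least $rn$ in total. We now show that the second term of (3.6) is also necessary, apart from the logarithm.

**Theorem 4.1.** *Under Bernoulli sampling with $C_1r\log n\le d\le n/2$, with probability at least $1-n^{-10}$ there is a $\frac1{32}$-visible matrix $X$ of rank $r$, with coherence at most $4$ and $\sigma_1(X)\le9\sigma_r(X)$, for which every positive multiple $X_0$ has the following properties.*

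*(i) If $d\le cr^2/(1+\alpha\sigma_r(X_0))$, then $X_0$ does not minimize (1.2).*

*(ii) If $0<q\le1$ and $d\le cqr^2$, then $X_0$ does not minimize $\sum_i\sigma_i^q$ among its completions. The case $q=1$ is (1.1).*

PROOF. *Construction.* Let $h=\lfloor1/(2p)\rfloor\ge1/(4p)$. Fix disjoint sets $I_1,\dots,I_r$ of $h$ rows each. Their union $I$ has size $rh\le n/2$.

We take $X=AB^T$, where $A,B\in\mathbb R^{n\times r}$ have rows $a_i,b_j$. For $i\in I_k$, set $a_i=\sqrt r\,e_k$. The other rows of $A$ are uniform random sign vectors, independent of everything else.

Set $B_{jk}=1$ whenever $\Omega^j$ meets $I_k$. This event has probability at most $ph\le1/2$. Otherwise choose $B_{jk}=\pm1$ by an independent coin, biased so that $\mathbb P(B_{jk}=1)=1/2$ overall. The entries of $B$ are then independent uniform signs.

*Singular values.* By the matrix Chernoff bound [23, Theorem 1.1], the sum of the outer products of $M$ independent uniform sign vectors in $\mathbb R^r$ has spectrum in $[M/2,2M]$, except with probability at most $2re^{-M/(8r)}$. Let $A_1$ be $A$ with the rows in $I$ set to zero, so that $A^TA=A_1^TA_1+hr\,\mathrm{Id}$. On the Chernoff events for $A_1$ and $B$,
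$$\tfrac n4\mathrm{Id}\preceq A^TA\preceq3n\,\mathrm{Id},\qquad\tfrac n2\mathrm{Id}\preceq B^TB\preceq2n\,\mathrm{Id}.\tag{4.1}$$
So $X$ has rank $r$, and its nonzero singular values lie in $[n/3,3n]$. All rows of $A$ and $B$ have squared norm $r$, so $\mu\le4$.

*Visibility.* Except with probability at most $2ne^{-d/16}$, all the sets $\Omega_i$ and $\Omega^j\setminus I$ have at least $d/4$ elements.

Given $\Omega_i$, the vectors $b_j$, $j\in\Omega_i$, are independent uniform sign vectors, except that their $k$th coordinate equals $1$ if $i\in I_k$. By symmetry, this conditioning does not change the law of $|\langle b_j,y\rangle|$. The Paley–Zygmund inequality gives
$$\mathbb P\big(|\langle b_j,y\rangle|\ge\|y\|/2\big)\ge3/16\qquad(y\in\mathbb R^r).$$

We use the Vapnik–Chervonenkis inequality [12, Theorem 12.5]. For $M$ independent identically distributed points and a class with shatter coefficient $S(M)$, the probability of a uniform deviation exceeding $\delta$ is at most $8S(M)e^{-M\delta^2/32}$. Our sets are unions of two half-spaces, so $S(M)\le(M+1)^{2r+2}$.

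Take $\delta=1/16$. Outside the exceptional event, every $y$ satisfies $|\langle b_j,y\rangle|\ge\|y\|/2$ for at least $|\Omega_i|/8\ge d/32$ indices $j\in\Omega_i$. The same argument applies to the vectors $a_i$, $i\in\Omega^j\setminus I$. By (4.1), $X$ is $\frac1{32}$-visible.

For large $C_1$, all the exceptional probabilities add up to at most $n^{-10}$. Hence, with probability at least $1-n^{-10}$, the set $\Omega$ admits an outcome of the auxiliary randomness with all these properties.

*A better completion.* Every observed entry of $X$ in a row of $I$ equals $\sqrt r$. Therefore
$$Y=X_1+\sqrt r\,\mathbf 1_I\mathbf 1^T,\qquad X_1=A_1B^T,$$
agrees with $X$ on $\Omega$. Put $\omega=hr^2/n\ge r^2/(4d)$. The rank-one term in $Y$ has norm $n\sqrt\omega$.

Let $R=(B^TB)^{1/2}$. The numbers $\sigma_k(X)^2$, $k\le r$, are the eigenvalues of $RA_1^TA_1R+hrR^2$. Hence $\sigma_k(X)^2\ge\sigma_k(X_1)^2+hrn/2$, and so
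$$\sigma_k(X)-\sigma_k(X_1)\ge hr/12\qquad(k\le r).$$

Let $X_0=\nu X$ and $\sigma=\sigma_r(X_0)$, so that $\sigma/3\le\nu n\le3\sigma$. In both (i) and (ii) we may assume $\omega\ge1$, by taking $c$ small. Then $\sigma_1(\nu Y)\le12\sigma\sqrt\omega$. Also $\sigma_{k+1}(Y)\le\sigma_k(X_1)$ for all $k$. For any increasing concave $\psi$ that is differentiable on $(0,\infty)$ and has $\psi(0)=0$, it follows that
$$\sum_i\psi(\sigma_i(X_0))-\sum_i\psi(\sigma_i(\nu Y))\ge\frac{\sigma\omega}{36}\psi'(9\sigma)-\psi(12\sigma\sqrt\omega).\tag{4.2}$$

For (i), take $\psi(t)=\varphi(\alpha t)$ and put $\beta=\alpha\sigma$. The right side of (4.2) is at least
$$\frac{\beta\omega}{2916(1+\beta)^2}-\min\{1,12\beta\sqrt\omega\}.$$
Treating $\beta\ge1$ and $\beta\le1$ separately shows that this is positive when $\omega\ge C(1+\beta)$.

For (ii), take $\psi(t)=t^q$. The right side of (4.2) is at least $\sigma^q(q\omega/324-12\omega^{q/2})$. If $\omega\ge C/q$, then $q\omega^{1-q/2}\ge\sqrt C/2$, so this is positive for large $C$.

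Both claims follow with $c=1/(4C)$. ∎

Combining Theorems 3.2 and 4.1 separates the two models.

**Corollary 4.1.** *Under Bernoulli sampling with $C_2r\log n\le d\le\min\{n/2,cr^2\}$, the following holds with probability at least $1-2n^{-10}$. Model (1.2) recovers every $\frac1{32}$-visible matrix $X_0$ of rank $r$ and coherence at most $4$, for all $\alpha\ge r/\sigma_r(X_0)$. Model (1.1) fails on at least one of these matrices.*

## 5. Conclusion

We replaced the NSP and RIP hypotheses of [11] by conditions that entrywise sampling can satisfy, while keeping the guarantee uniform over incoherent visible matrices. For $\kappa=1/32$ and $\mu\le4$, in the range of Theorem 4.1, the required Bernoulli sample size is $n\big(r+r^2/(1+\alpha\sigma_r)\big)$ up to a factor of order $\log n$. Increasing $\alpha$ thus removes a quadratic dependence on the rank that the nuclear norm cannot avoid.

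The results concern global minimizers, square matrices and noiseless data. They do not show that an algorithm finds the minimizer, and the constants have not been optimized. We leave open whether the logarithmic factor can be removed.

## Appendix

**(A) PROOF OF THEOREM 2.1.** The matrix Bernstein inequality [23, Theorem 1.6] gives
$$\mathbb P(\|G-p\mathbf 1\mathbf 1^T\|\ge t)\le2n\exp\Big(-\frac{t^2/2}{d+t/3}\Big).$$
Taking $t=2^9\sqrt{d\log n}$ shows that (2.2) fails with probability at most $n^{-10}/2$.

For (2.1), we attach to each nonzero matrix $H$ some subsets of its support that have short descriptions. The construction does not involve $\Omega$.

*The potential.* Normalize $\|H\|_*=n$. The SVD gives vectors $f_1,\dots,f_{2n}$ with
$$H_{ij}=\langle f_i,f_{n+j}\rangle,\qquad\sum_k\|f_k\|^2=2n,\qquad\|f_k\|^2\le n.$$
Let $z_k$ be the least power of two that is at least $\max\{1,\|f_k\|^2\}$. Then $z_k\le2n$ and $Z=\sum_kz_k\le6n$. Put
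$$m_{ij}=\max\{z_i,z_{n+j}\},\qquad L_w=\{k:z_k>w\}.$$

On the convex set of positive definite $2n\times2n$ matrices with unit diagonal, define
$$h_{ij}(Q)=2\sqrt{z_iz_{n+j}}\,Q_{i,n+j},\qquad F(Q)=-\int_0^\infty\log\det Q[L_w]\,dw.$$
Here $Q[L]$ is a principal submatrix, and an empty determinant equals $1$.

By Hadamard's inequality, $F(Q)\ge-\log\det Q\ge0=F(\mathrm{Id})$. The function $F$ is strictly convex and has compact sublevel sets.

Let $\Gamma$ be the Gram matrix of the vectors $f_k/\sqrt{z_k}$, with its diagonal raised to $1$, and put $Q^*=(\mathrm{Id}+\Gamma)/2$. Then $h_{ij}(Q^*)=H_{ij}$. Since $Q^*\succeq\mathrm{Id}/2$, we have $F(Q^*)\le Z$.

If $P$ is positive definite with unit diagonal and $\Delta$ is symmetric, then $|\Delta_{kl}|\le\|P^{-1/2}\Delta P^{-1/2}\|_F$. The square of the right side is the second derivative of $-\log\det$ at $P$ along $\Delta$. Applying this to $Q[L_w]$ for $w<\min\{z_i,z_{n+j}\}$ gives
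$$\nabla^2F(Q)[\Delta,\Delta]\ge\min\{z_i,z_{n+j}\}\,\Delta_{i,n+j}^2=\frac{h_{ij}(\Delta)^2}{4m_{ij}}.\tag{A.1}$$

*Greedy approximation.* Let $\mathcal W$ be the set of powers of two in $[1/n,2n]$, so that $|\mathcal W|\le2n$. Start with $Q=\mathrm{Id}$ and no constraints, and visit the levels $w\in\mathcal W$ in decreasing order.

At level $w$, repeat the following step as long as some $(i,j)$ satisfies $|H_{ij}-h_{ij}(Q)|>\sqrt{wm_{ij}}$. Choose such a pair, let $\varsigma$ be the sign of $H_{ij}-h_{ij}(Q)$, and add the constraint
$$\varsigma\big(h_{ij}(\,\cdot\,)-h_{ij}(Q)\big)\ge\sqrt{wm_{ij}}.$$
Then replace $Q$ by the minimizer of $F$ under all constraints so far.

The matrix $Q^*$ always remains feasible. First-order optimality of the previous iterate and (A.1) show that a step at level $w$ raises $F$ by at least $w/8$. The procedure therefore terminates, and
$$\sum_{\text{steps}}(\text{level of the step})\le8Z.\tag{A.2}$$

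We claim that, up to the end of level $w$, all constraints involve only indices in $L_w$. Suppose that this holds so far. Replacing $Q$ by $Q[L_w]\oplus\mathrm{Id}$ preserves the constraints and, by Fischer's inequality, does not increase $F$. So the minimizer has this form. If $i$ or $n+j$ lies outside $L_w$, then
$$h_{ij}(Q)=0,\qquad|H_{ij}|\le\sqrt{z_iz_{n+j}}\le\sqrt{wm_{ij}}.$$
Hence $(i,j)$ is not chosen next, which proves the claim.

*Records.* Using the iterate at the end of level $w$, define
$$S_w=\{(i,j):|h_{ij}(Q)|>\sqrt{wm_{ij}}\}.$$
The stopping rule gives
$$\{(i,j):H_{ij}^2>4wm_{ij}\}\subset S_w\subset\operatorname{supp}H.\tag{A.3}$$

The *record* at level $w$ consists of $w$, the pairs $(k,z_k)$ with $k\in L_w$, and the ordered list of steps $(i,j,\varsigma,\text{level})$ made so far. Its length $\ell_w$ is the number of pairs plus the number of steps.

On matrices of the form $Q[L_w]\oplus\mathrm{Id}$, the functions $F$ and $h_{ij}$ depend only on the recorded weights. So the record determines the successive iterates, and hence determines $S_w$. If $\ell_w=0$, then $S_w$ is empty. Summing geometric series and using (A.2), we get
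$$\sum_{w\in\mathcal W}w\ell_w\le Z+16Z\le102n.\tag{A.4}$$

*Union bound.* Each item of a record takes at most $4n^2+4n^3\le n^6$ values. So there are at most $n^{8\ell}$ records of length $\ell\ge1$. A fixed set $S$ misses $\Omega$ with probability at most $e^{-p|S|}$.

Consequently, except with probability at most $\sum_{\ell\ge1}n^{-13\ell}\le n^{-10}/2$, every set that has a record of length $\ell$ and misses $\Omega$ has at most $21\ell\log n/p$ elements. On this event, (A.3) gives
$$|S_w|\le21\ell_w\log n/p$$
for every normalized $H\in\mathrm{NULL}(\mathcal A)$ and every $w\in\mathcal W$.

Put $q_{ij}=H_{ij}^2/m_{ij}\le2n$. By (A.3), either $q_{ij}\le8/n$, or $(i,j)\in S_w$ for some $w\in\mathcal W$ with $q_{ij}\le8w$. Thus (A.4) gives
$$\sum_{i,j}q_{ij}\le8n+8\sum_ww|S_w|\le18000\,\frac{n\log n}p.$$
If $\|M\|_{\rm rc}\le1$, then $\sum_{i,j}M_{ij}^2m_{ij}\le Z\le6n$. The Cauchy–Schwarz inequality now gives $\langle M,H\rangle\le2^9n\sqrt{\log n/p}$, which is (2.1). ∎

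**(B) PROOF OF PROPOSITION 2.2.** Minimize
$$\tfrac12\|D_1HD_2\|_F^2-\rho^2\log\det D_1-\rho^2\log\det D_2$$
over diagonal matrices with diagonal entries in $(0,1]$. A minimizer exists, because the objective tends to infinity when any of these entries tends to zero.

The derivative with respect to $\log(D_1)_{ii}$ is the squared norm of row $i$ of $H'$, minus $\rho^2$. At a minimizer it is nonpositive, and it vanishes if $(D_1)_{ii}<1$. The same holds for columns. This proves (2.3), with $m$ the larger of the numbers of scaled rows and scaled columns.

Since $H'\in\mathrm{NULL}(\mathcal A)$, (2.1) and (2.3) give $\|H'\|_F^2\le\rho\Lambda\|H'\|_*$. Therefore
$$\|H'\|_*\le\tau_k(H)+\sqrt k\,\|H'\|_F\le\tau_k(H)+\tfrac12k\rho\Lambda+\tfrac12\|H'\|_*.$$
Together with $m\le\Lambda\|H'\|_*/\rho$, this proves (2.4). ∎

**(C) PROOF OF PROPOSITION 2.3.** (i) Let $\xi$ be a unit vector in the row space, and let $J=\{j:|\xi_j|\ge\kappa/\sqrt n\}$. Visibility and (2.2) give
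$$\kappa dn\le\mathbf 1^TG\mathbf 1_J\le d|J|+\Lambda d\sqrt n.$$
Since $\Lambda/\sqrt n\le\varepsilon\le\kappa/2$, we get $|J|\ge\kappa n/2$. Hence $\|D\xi\|^2\ge\kappa^3/4=s^2$. The column space is treated in the same way.

(ii) By (i), $s^2\sigma_k(X_0)\le\sigma_k(X')\le\sigma_k(X_0)$. This gives the first inequality of (2.6).

The eigenvalues of $U^TD_1^2U$ lie in $[s^2,1]$, and $\operatorname{tr}(\mathrm{Id}-U^TD_1^2U)\le m\theta^2$. The same holds for $V^TD_2^2V$. Since $-\log t\le(1-t)/t$,
$$\sum_{k\le r}\log\frac{\sigma_k(X_0)}{\sigma_k(X')}=-\tfrac12\log\det(U^TD_1^2U)-\tfrac12\log\det(V^TD_2^2V)\le\frac{m\theta^2}{s^2}.$$
For $0<t'\le t$ we have
$$\varphi(t)-\varphi(t')=\frac{t-t'}{(1+t)(1+t')}\le\frac{\log(t/t')}{1+t'}.$$
Summing over the singular values gives the second inequality.

Finally, (i) shows that the rows of $U'$ and $V'$ have norm at most $\theta/s$. Thus $\|U'\Theta V'^T\|_{\rm rc}\le\theta/s$ whenever $\|\Theta\|\le1$. The third inequality follows by duality. ∎

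**(D) PROOF OF PROPOSITION 2.4.** Put $\tilde U=D_1U$ and $\tilde V=D_2V$, and let $J_0$ be the set of scaled columns. Fix $t>\|H'_\perp\|_*$. There are $A_0,B_0\in\mathbb R^{n\times r}$ with
$$H'=A_0\tilde V^T+\tilde UB_0^T+H'_\perp.$$
In particular, $\tau_{2r}(H')\le t$.

*Step 1: localization.* Apply Proposition 2.2 to $H'$, with $k=2r$ and with $t/(r\Lambda)$ in place of $\rho$. Let $I$ and $J$ be the rows and columns scaled in this application, and let $\Pi_1,\Pi_2$ be the coordinate projections onto their complements. Then
$$|I|,|J|\le4r\Lambda^2\le\kappa n/8,\qquad\|\Pi_1H'\Pi_2\|_*\le4t.$$
By Proposition 2.3(i), the matrices $\hat U=\Pi_1\tilde U$ and $\hat V=\Pi_2\tilde V$ have full column rank, and their pseudoinverses have norm at most $1/s$.

The matrix
$$W=\Pi_1(H'-H'_\perp)\Pi_2=\Pi_1A_0\hat V^T+\hat U(\Pi_2B_0)^T$$
has nuclear norm at most $5t$. Set
$$A_1=(\mathrm{Id}-\hat U\hat U^+)W(\hat V^+)^T,\qquad B_1^T=\hat U^+W.$$
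Then $W=A_1\hat V^T+\hat UB_1^T$ and $\|A_1\|_*,\|B_1\|_*\le5t/s$. Moreover, $\Pi_1A_1=A_1$ and $\Pi_2B_1=B_1$.

Comparing the two expressions for $W$ and using full column rank, we find an $r\times r$ matrix $\Theta$ with
$$\Pi_1A_0-A_1=\hat U\Theta,\qquad\Pi_2B_0-B_1=-\hat V\Theta^T.$$
Define
$$A=A_0-A_1-\tilde U\Theta,\qquad B=B_0-B_1+\tilde V\Theta^T,\qquad E=H'_\perp+A_1\tilde V^T+\tilde UB_1^T.$$
The rows $a_i$ of $A$ vanish outside $I$, the rows $b_j$ of $B$ vanish outside $J$, and
$$H'=A\tilde V^T+\tilde UB^T+E,\qquad\|E\|_*\le11t/s.\tag{D.1}$$

*Step 2: the exceptional rows and columns.* Put
$$x_i=\|a_i\|,\qquad y_j=\|b_j\|,\qquad\eta=\frac\kappa{2\theta\sqrt n},\qquad R=\sqrt r\,\Lambda\|E\|_*.$$
Divide the rows with $x_i>0$ into three classes.

(a) *Rows with at least $\kappa d/3$ samples in $J_0$.* By Proposition 2.1(i), there are at most $\zeta m$ of them. Row $i$ of $(H'-E)\Pi_2$ is $(\hat Va_i)^T$, so $sx_i\le\rho+\|E^Te_i\|$. Therefore
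$$\sum_{\rm(a)}x_i\le\frac{\zeta m\rho+\sqrt{|I|}\,\|E\|_F}s\le\frac{\zeta N(H')+2R}s.$$

(b) *Other rows with at least $\kappa d/3$ samples $j$ such that $y_j>\eta x_i$.* For each $h>0$, apply Proposition 2.1(i) to $\{j:y_j>\eta h\}\subset J$. It shows that at most $\zeta\,\#\{j:y_j>\eta h\}$ rows of this class have $x_i>h$. Integrating over $h$ gives
$$\sum_{\rm(b)}x_i\le\frac\zeta\eta\sum_jy_j\le\frac12\sum_jy_j,$$
because $\zeta/\eta\le50\varepsilon^2\kappa^{-3}$.

(c) *The remaining rows.* By visibility, each has at least $\kappa d/3$ samples $j\notin J_0$ with
$$y_j\le\eta x_i,\qquad|\langle a_i,v_j\rangle|\ge\kappa x_i/\sqrt n.$$
At these positions $H'_{ij}=0$, and $|(\tilde UB^T)_{ij}|\le\theta y_j\le\kappa x_i/(2\sqrt n)$. Hence (D.1) forces $|E_{ij}|\ge\kappa x_i/(2\sqrt n)$. Proposition 2.1(ii) yields
$$\sum_{\rm(c)}x_i\le6\kappa^{-2}\big(\sqrt{|I|}+\Lambda\big)\|E\|_*\le18\kappa^{-2}R.$$

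Add these three bounds and their analogues for columns, and use $2/s\le4\kappa^{-2}$. This gives
$$\sum_ix_i+\sum_jy_j\le\frac{4\zeta}sN(H')+88\kappa^{-2}R.\tag{D.2}$$

*Step 3: conclusion.* The block $\Pi_1E\Pi_2=\Pi_1H'\Pi_2$ belongs to $\mathrm{NULL}(\mathcal A)$. The rest of $E$ lies in the rows $I$ and the columns $J$. By (2.1),
$$N(E)\le\Lambda\|E\|_*+\big(\sqrt{|I|}+\sqrt{|J|}\big)\|E\|_F\le5R.$$
By (D.1), $N(H')\le\sum_ix_i+\sum_jy_j+N(E)$. Since $4\zeta/s\le200\varepsilon^2\kappa^{-7/2}\le1/2$, inequality (D.2) gives
$$N(H')\le186\kappa^{-2}R\le4092\,\kappa^{-7/2}\sqrt r\,\Lambda t.$$
Letting $t$ decrease to $\|H'_\perp\|_*$ proves (2.7). ∎
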